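# Hard Signals for Gaussian Operators: The Cost of Recovering All Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that low-rank recovery from Gaussian measurements has a computational threshold when the guarantee must hold for all matrices at once. In principle, about $2k(m+n)$ measurements stably determine every $m\times n$ matrix of rank $k$, where $m\le n$. We prove that, at small rank and with up to $\big(1+\sqrt{1+\sqrt{m/n}}\big)^2kn$ measurements, there are signals that no method can even correlate with unless it applies the operator polynomially many times. For square matrices, the number of applications needed is of the same order as the number that reveals the whole operator. For wide matrices the bound is sharp: the threshold is $4kn$, twice the information limit, and nuclear norm minimization attains it. In contrast, a hard thresholding method with one-sided projections recovers any *fixed* wide matrix from $(1+o(1))kn$ measurements.

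**Keywords:** Affine rank minimization · hard thresholding · uniform recovery · query lower bounds · quiet planting.

## 1 Introduction

This paper concerns affine rank minimization (ARM) in its most studied random model.

**The Gaussian ARM Problem:** *Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ have independent $N(0,1/p)$ entries, and let $X^\ast$ have rank at most $k$. From $y=\mathcal AX^\ast+e$, compute an estimate whose error is at most a constant multiple of $\|e\|_2$.*

A solution can come with either of two guarantees.

**For-each guarantee:** The matrix $X^\ast$ is fixed first, and recovery succeeds for most operators. Simulations test this guarantee.

**For-all guarantee:** Most operators allow recovery of all rank-$k$ matrices simultaneously, including matrices that depend on the operator. Every analysis based on the restricted isometry property (RIP) gives this guarantee.

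Up to lower-order terms, the information limits are $k(m+n)$ and $2k(m+n)$ measurements, respectively [2]. We ask whether fast algorithms can reach the second limit.

### 1.1 The two camps and their thresholds

**Convex relaxations:** Nuclear norm minimization has a for-all guarantee with $O(k(m+n))$ measurements [3, 4], and its sharp RIP conditions are known [5, 6]. At small rank its for-each threshold is $2k(m+n+\sqrt{mn})$ [7, 8]. The known bounds on its for-all threshold are considerably larger [9, 10]. These results describe one estimator and leave open whether a different algorithm does better.

**Non-convex approaches:** Hard thresholding methods [11, 12, 1] also have RIP guarantees, and in experiments they need far fewer measurements than those guarantees require. Kyrillidis and Cevher [1] and Tanner and Wei [13] report recovery close to the number of degrees of freedom. Romanov and Gavish [14] report the same for message passing. The experiments in [1] concentrate on $m\ll n$, where projecting onto the column space alone is found to work well. Such observations suggest that a sharper analysis, or a better algorithm, might bring for-all guarantees down to the information limit.

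Hardness results for constrained least squares, such as [15], do not settle this, because their operators are built by a reduction. We know of no earlier computational lower bound for low-rank matrix recovery with a Gaussian operator above the for-all information limit.

### 1.2 Contributions

We measure cost by the number of products with $\mathcal A$ and $\mathcal A^\ast$. All other computation is free.

**A lower bound for Gaussian operators:** Put
$$\kappa(\beta)=\Big(1+\sqrt{1+\sqrt\beta}\Big)^2,\qquad \beta=m/n .$$
Below $\kappa(\beta)kn$ measurements, we construct from $\mathcal A$ a signal that defeats every method using fewer than order $km^2/n$ products (Theorem 1). Since $\kappa(\beta)>2(1+\beta)$, there is a gap at every fixed aspect ratio. For square matrices it covers $4kn<p<5.82\,kn$. The result is unconditional.

**The exact threshold for wide matrices:** Above $4k(\sqrt m+\sqrt n)^2$ measurements, logarithmically many products suffice (Theorem 2). As $\beta\to0$ the two bounds meet at $4kn$.

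**Hard thresholding at the for-each limit:** A one-sided hard thresholding iteration recovers any fixed, sufficiently wide matrix from $(1+\epsilon)kn$ measurements, from any starting point (Theorem 3).

For wide matrices the thresholds are therefore as follows (Corollary 1).

| Guarantee | Unlimited products | Few products | Attained by |
|---|---|---|---|
| For-each | $kn$ | $kn$ | hard thresholding |
| For-all | $2kn$ | $4kn$ | nuclear norm minimization |

The lower bound uses three earlier ideas. Hiding a vector in the near-kernel of a Gaussian matrix is the quiet planting of Bandeira, Kunisky and Wein [16]. Transferring exponentially unlikely events from a planted model to an unplanted one follows Achlioptas and Coja-Oghlan [17]. Truncated likelihood ratios for adaptive products were developed by Simchowitz, El Alaoui and Recht [18]. The new observation is that a Gaussian operator already contains such planted signals, namely interior singular vectors of its restriction to a random column space.

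Section 2 collects notation and standard facts, and Section 3 gives the constructions. Section 4 states the lemmas behind the lower bound. The main results are in Section 5, followed by complexity considerations and open questions. All proofs are in the Appendix.

## 2 Elementary Definitions and Properties

Throughout, $k\le m\le n$ and
$$\beta=m/n,\qquad d=kn,\qquad \Lambda=km^2/n=\beta^2d .$$
Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that depend only on a fixed slack $\epsilon\in(0,1)$ and may change between occurrences. A *standard Gaussian* matrix or operator has independent $N(0,1)$ entries.

Let $\mathrm{St}$ be the set of $m\times k$ matrices with orthonormal columns, and put $P_U=UU^T$ for $U\in\mathrm{St}$. For an operator $A$ on $\mathbb R^{m\times n}$, we write $A_U$ for the $p\times d$ matrix of the map $K\mapsto A(UK)$, $K\in\mathbb R^{k\times n}$. Matrices are treated as vectors under the trace inner product when convenient.

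### 2.1 Decoders

**Definition 1** [Decoder with $T$ products]. A decoder receives $y$ and the dimensions. It makes $T$ adaptive queries, each of the form $H\mapsto\mathcal AH$ or $z\mapsto\mathcal A^\ast z$, and outputs a matrix $\widehat X$. It may be randomized, and its computation and memory are unrestricted.

For a target precision $\tau\in(0,1/2]$, we call the recovery *stable* if
$$\|\widehat X-X^\ast\|_F\le C\big(\|e\|_2+\tau\|X^\ast\|_F\big).\tag{1}$$

### 2.2 Some useful facts on Gaussian matrices

**Lemma 1** [Gordon [19]]. *Let $R\ge1$ and $u>0$. With probability at least $1-2e^{-u^2/2}$, every $H$ with $\|H\|_\ast\le R\|H\|_F$ satisfies*
$$\big|\|\mathcal AH\|_2-\|H\|_F\big|\le\frac{R(\sqrt m+\sqrt n)+u+1}{\sqrt p}\,\|H\|_F .$$

Here $R(\sqrt m+\sqrt n)$ bounds the Gaussian width of the unit-norm matrices in question.

**Lemma 2** [Eigenvalue rigidity [20, 21]]. *Let $M$ be a standard Gaussian $p\times d$ matrix with $2\le p/d\le6$. Let $F$ be the distribution function with density*
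$$\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi t}\quad\text{on }[t_-,t_+],\qquad t_\pm=\big(\sqrt{p/d}\pm1\big)^2 .$$
*Fix $\delta'>0$. With probability $1-o(1)$, the eigenvalues $t_i$ of $M^TM/d$ lie in $[0,13]$ and*
$$\sup_t\big|\#\{i:t_i\le t\}-dF(t)\big|\le d^{\delta'}.$$

**Lemma 3** [Mehler's formula]. *For $\|u\|_2<1$ and $s\in\mathbb R$, let $L_{u,s}$ be the density of $N(-su,I-uu^T)$ with respect to $N(0,I)$. With $\varrho=\langle u,u'\rangle$,*
$$\mathbb E_{N(0,I)}\big[L_{u,s}L_{u',s'}\big]\le(1-\varrho^2)^{-1/2}\exp\Big(\tfrac12|\varrho|(s^2+s'^2)\Big).$$
*Equality holds when $s=s'=0$.*

## 3 The constructions in a nutshell

Algorithm 1 builds a hard signal from the operator. It uses the intervals
$$\Theta=\big[(1-\epsilon/2)\sqrt\beta,\ (1-\epsilon/4)\sqrt\beta\,\big],\qquad \mathcal I=1+\Theta .$$

> **Algorithm 1: Hard signal**
>
> **Input:** $\mathcal A$, $k$, $\epsilon$, $\tau$.
> 1. Draw a standard Gaussian operator $\widetilde A$ and set $A'\leftarrow\sqrt{1-\tau^2}\sqrt p\,\mathcal A+\tau\widetilde A$. *(Small perturbation)*
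> 2. Draw $U$ uniformly from $\mathrm{St}$. *(Hidden column space)*
> 3. Among the singular triples $(\sqrt{dt},a,b)$ of $A'_U$, take the one with the smallest $t\in\mathcal I$, or any triple if there is none. Multiply the pair $(a,b)$ by a random sign. *(Interior singular vector)*
> 4. Output $X^\ast\leftarrow\sqrt{p/(dt)}\;Ub$ and $y\leftarrow\sqrt{1-\tau^2}\,a$.

Here $a\in\mathbb R^p$ and $b\in\mathbb R^{k\times n}$ have unit norm.

A decoder's first source of information is the back-projection $G=A'^\ast a$. Its rows in directions orthogonal to $U$ have squared norm about $n$. For a signal fixed in advance, its rows in the directions of $U$ have average squared norm about $n(1+p/d)$, and they stand out. For the signal of Algorithm 1 that average is $nt$. An excess $t-1<\sqrt\beta$ is too small to produce an outlying singular value.

A suitable $t$ exists when $(\sqrt{p/d}-1)^2<1+\sqrt\beta$, which is the condition $p<\kappa(\beta)kn$. The main work is to show that further products do not help.

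Algorithm 2 is the for-each decoder. It is Hard Thresholding Pursuit [22] with the one-sided projection of [1, Section 4.4] and a long step. As in message passing methods [14], the step is chosen so that the error of the proxy $V(i)$ looks like white noise.

> **Algorithm 2: One-sided pursuit**
>
> **Input:** $y$, $\mathcal A$, $k$, any $U_0\in\mathrm{St}$. Set $\mu=p/(p-d)$. For $i=0,1,\dots$:
> 1. $X(i)\leftarrow\arg\min\{\|y-\mathcal AX\|_2:\ X=P_{U_i}X\}$. *(Least squares on the column space)*
> 2. $V(i)\leftarrow X(i)+\mu\,\mathcal A^\ast(y-\mathcal AX(i))$. *(Long gradient step)*
> 3. $U_{i+1}\leftarrow$ the top $k$ left singular vectors of $V(i)$. *(Hard thresholding)*

## 4 Ingredients for the lower bound

In this section we fix $\epsilon,\delta\in(0,1)$ and assume, for a sufficiently small $c_0=c_0(\epsilon)$, that
$$2kn\le p\le(1-\epsilon)\kappa(\beta)kn,\qquad k\le c_0\frac{m^2}{n},\qquad \Lambda\ge n^\delta .\tag{2}$$

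### 4.1 A planted model

**Definition 2** [Planted model $\mathsf P_\theta$]. Draw $U$ uniformly from $\mathrm{St}$. Let $G\in\mathbb R^{m\times n}$ have independent $N(0,I+\theta P_U)$ columns, and put
$$x=\sqrt{1-\tau^2}\;\frac{P_UG}{\|P_UG\|_F}.$$
Let $B\in\mathbb R^{(p-1)\times mn}$ have independent $N(0,I-xx^T)$ rows. In the *null model* $\mathsf Q$, the matrices $G$ and $B$ are independent and standard Gaussian.

A *strategy* sees $G$, makes $T$ adaptive products with $B$ or $B^T$, and outputs $\widehat X$. Let $\pi_T$ be the supremum, over strategies and $\theta\in\Theta$, of
$$\mathsf P_\theta\Big(\|P_UG\|_F^2\ge d\ \text{ and }\ |\langle\widehat X,P_UG\rangle|>\epsilon\sqrt\beta\,\|\widehat X\|_F\|P_UG\|_F\Big).$$

**Lemma 4** [Transfer to the Gaussian operator]. *On the output of Algorithm 1, every decoder with $T$ products satisfies*
$$\Pr\Big(|\langle\widehat X,X^\ast\rangle|>\epsilon\sqrt\beta\,\|\widehat X\|_F\|X^\ast\|_F\Big)\le o(1)+e^{o(\Lambda)}\pi_T .$$

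### 4.2 What the back-projection reveals

Given $U$, the likelihood ratio of $G$ against the null model is
$$\ell_U=(1+\theta)^{-d/2}\exp\Big(\frac{\theta\,\|P_UG\|_F^2}{2(1+\theta)}\Big).$$
The next lemma implies that two independent explanations of the same $G$ are nearly orthogonal.

**Lemma 5** [Two column spaces]. *Let $U,U'$ be independent and uniform in $\mathrm{St}$. For $\theta\in\Theta$ and $|s|\le\epsilon\beta/96$,*
$$\mathbb E_{U,U'}\,\mathbb E_{\mathsf Q}\Big[\ell_U\ell_{U'}\,e^{s\langle P_UG,P_{U'}G\rangle}\Big]\le e^{16k^2/\epsilon}.$$

### 4.3 What further products reveal

The matrix $B$ depends on $x$ only through its covariance. A product is therefore informative only if the queries already overlap $x$. We show that a small overlap cannot be amplified.

**Lemma 6** [Hardness of the planted model]. *If $T\le c_0\Lambda/\log(1/\tau)$, then $\pi_T\le e^{-c\Lambda}$ for large $n$.*

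## 5 Recovery thresholds

### 5.1 All matrices

We first record that recovery is possible in principle. This is a stable form of the uniqueness theorem of [2], obtained by the usual covering argument.

**Proposition 1** [Information limit]. *Let $p\ge(2+\epsilon)k(m+n+1)$. With probability $1-o(1)$, for all $X^\ast$ of rank at most $k$ and all $e$, any minimizer of $\|y-\mathcal AX\|_2$ over matrices of rank at most $k$ is within $C\|e\|_2$ of $X^\ast$.*

Our main result says that such a minimizer cannot be found with few products.

**Theorem 1** [Hard signals for Gaussian operators]. *Fix $\epsilon,\delta\in(0,1)$. There is $c_0=c_0(\epsilon)>0$ such that the following holds under (2), for every $\tau\in(0,1/2]$. With probability $1-o(1)$, Algorithm 1 outputs a nonzero $X^\ast$ of rank at most $k$ with*
$$\|y-\mathcal AX^\ast\|_2\le2\tau\|X^\ast\|_F .$$
*For every decoder with*
$$T\le\frac{c_0\,km^2}{n\log(1/\tau)}$$
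*products, with probability $1-o(1)$,*
$$|\langle\widehat X,X^\ast\rangle|\le\epsilon\sqrt{m/n}\;\|\widehat X\|_F\|X^\ast\|_F .$$
*In particular, $\|\widehat X-X^\ast\|_F\ge\sqrt{1-\epsilon^2}\,\|X^\ast\|_F$.*

The operator in Theorem 1 is exactly Gaussian. The hard signal is computed from it in polynomial time and does not depend on the decoder. The noise may be as small as any inverse polynomial, at the cost of one logarithm. At a fixed aspect ratio, the theorem covers all ranks from $1$ to a constant fraction of $m$.

**Theorem 2** [A for-all decoder with few products]. *Let $p\ge(1+\epsilon)\,4k(\sqrt m+\sqrt n)^2$. There is a polynomial-time decoder, based on nuclear norm minimization, that uses $C\log(1/\tau)$ products. With probability $1-o(1)$ it satisfies (1) for all $X^\ast$ of rank at most $k$ and all $e$.*

The sample size in Theorem 2 comes from the standard Gaussian width argument, as in [10]. We include the theorem to show that it is attained in the model of Theorem 1.

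### 5.2 One fixed matrix

**Theorem 3** [Iteration invariant for one-sided pursuit]. *For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $m\le cn$ and $p\ge(1+\epsilon)kn$, and fix $X^\ast$ of rank at most $k$. With probability $1-o(1)$, for every $U_0$ and every $e$, the quantities $\nu_i=\|(I-P_{U_i})X^\ast\|_F$ of Algorithm 2 satisfy*
$$\nu_{i+1}\le\tfrac12\nu_i+C\|e\|_2,\qquad \|X(i)-X^\ast\|_F\le C(\nu_i+\|e\|_2).$$

### 5.3 Wide matrices

**Corollary 1** [Sharp thresholds]. *Suppose that $m/n\to0$, $kn/m^2\to0$, $km^2/n\ge n^\delta$ and $p/(kn)\to\rho$. Take $\tau=n^{-10}$ in (1).*

1. *If $\rho<1$, no decoder has a for-each guarantee. If $\rho>1$, then $O(\log^2n)$ products suffice for one.*
2. *If $\rho<2$, no decoder has a for-all guarantee.*
3. *If $2<\rho<4$, a for-all guarantee is possible, but it requires $\Omega\big(km^2/(n\log n)\big)$ products.*
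4. *If $\rho>4$, then $O(\log n)$ products suffice for a for-all guarantee.*

The two impossibility claims are dimension counts. Matrices with a given $k$-dimensional column space form a linear space of dimension $kn$, so for $\rho<1$ a constant fraction of a random such matrix is unobserved. Using a $2k$-dimensional column space instead shows that, for $\rho<2$, two distinct rank-$k$ matrices have the same measurements. The other claims follow from the results above and Section 6.

In particular, an RIP argument cannot explain the fast convergence of hard thresholding for $1<\rho<4$. Any such argument would give a for-all guarantee.

## 6 Complexity Analysis

**Scope of the lower bound.** Definition 1 allows arbitrary step sizes, momentum, exact or randomized SVDs, and least-squares steps solved by conjugate gradients. It covers first-order convex solvers and message passing as well.

Since $p$ products reveal $\mathcal A$ completely, no lower bound in this model can exceed $p$. When $m\asymp n$ and $\tau$ is constant, Theorem 1 gives $\Omega(p)$, which is optimal up to a constant factor.

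**Cost of Algorithm 2.** The proof of Theorem 3 shows that every $\mathcal A_U$ has condition number at most $20/\epsilon$. It also shows that an error in Step 1 enters the recursion in the same way as noise. Conjugate gradients therefore solve Step 1 accurately enough with $O(\log(1/\tau))$ products, and $O(\log^2(1/\tau))$ products give (1).

**Algorithms that read the whole operator.** For these we have evidence of hardness, but no proof.

**Proposition 2** [Low-degree tests]. *Assume (2) and let $\theta\in\Theta$. Let $f(G,B)$ be a polynomial in $B$ of degree $D\le c_0\Lambda$, whose coefficients are arbitrary functions of $G$. Then*
$$\Big|\mathbb E_{\mathsf P_\theta}\big[f\,\mathbf 1\{\|P_UG\|_F^2\ge d\}\big]\Big|\le e^{8k^2/\epsilon}\big(\mathbb E_{\mathsf Q}f^2\big)^{1/2}.$$

For fixed $k$, this is the criterion used in [16] to predict that a planted model cannot be reliably distinguished from its null model in polynomial time.

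## 7 Discussion

For wide matrices, each camp is optimal for one of the two guarantees. Hard thresholding recovers a fixed matrix from half as many measurements as nuclear norm minimization. When all matrices must be recovered, no method with few products improves on nuclear norm minimization.

The results have three limitations.

- The threshold is exact only as $m/n\to0$. For square matrices we place it between $(3+2\sqrt2)kn$ and $16kn$. Algorithm 1 optimizes only the right factor of the signal, and optimizing both factors may raise the lower bound.
- The lower bound concerns stable recovery, since it uses a small nonzero noise.
- It counts operator products. It does not prove hardness for all polynomial-time algorithms.

## A Appendix

### A.1 Proof of Lemma 3

Let $g\sim N(0,I)$, and let $g_0,g_0'$ be independent standard normal scalars. Put
$$Y=\langle u,g\rangle+\sqrt{1-\|u\|_2^2}\,g_0,\qquad Y'=\langle u',g\rangle+\sqrt{1-\|u'\|_2^2}\,g_0' .$$
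The law of $g$ given $Y=-s$ is $N(-su,I-uu^T)$. By Bayes' rule, the expectation in the lemma is the joint density of $(Y,Y')$ at $(-s,-s')$, divided by the product of the marginal densities. This equals
$$(1-\varrho^2)^{-1/2}\exp\frac{2\varrho ss'-\varrho^2(s^2+s'^2)}{2(1-\varrho^2)}.$$
The claim follows from $2\varrho ss'\le|\varrho|(s^2+s'^2)$. ∎

### A.2 Proof of Lemma 4

Put $A''=\tau\sqrt p\,\mathcal A-\sqrt{1-\tau^2}\,\widetilde A$. Then $A'$ and $A''$ are independent standard Gaussian operators, and
$$\sqrt p\,\mathcal A=\sqrt{1-\tau^2}\,A'+\tau A''.\tag{3}$$
Given $U$, the matrix $M=A'_U$ is standard Gaussian and independent of the rest of $A'$.

Call a finite subset of $[0,13]$ *regular* if its counting function is everywhere within $d^{\delta/4}+3$ of $dF$. By Lemma 2, with probability $1-o(1)$ the spectrum of $M^TM/d$ is regular after any one point is removed. By interlacing, the spectrum of $M'^TM'/d$ is also regular with probability $1-o(1)$ when $M'$ is a standard Gaussian $(p-1)\times(d-1)$ matrix.

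**Step 1: the interval $\mathcal I$ contains an eigenvalue.** Put $s_0=\sqrt{1+\sqrt\beta}\ge1$. Condition (2) gives $\sqrt{p/d}-1\le s_0-\epsilon$, so $t_-\le1+\sqrt\beta-\epsilon$. Hence $\mathcal I\subset[t_-+\epsilon/2,\,2]$, while $t_+>5$.

The density of $F$ is therefore at least $c$ on $\mathcal I$. It follows that $d$ times the $F$-mass of $\mathcal I$ is at least $cd\sqrt\beta\ge c\sqrt d$. By Lemma 2, $\mathcal I$ contains an eigenvalue with probability $1-o(1)$.

**Step 2: separating one singular triple.** The eigenvalues of $M^TM/d$ have joint density proportional to
$$\prod_iw(t_i)\prod_{i<j}|t_i-t_j|,\qquad w(t)=t^{(p-d-1)/2}e^{-dt/2}.$$
The singular vectors, with random signs, are Haar distributed and independent of the eigenvalues [23]. The weight $w$ is the same for $M'^TM'/d$.

Let $a,b$ be independent uniform unit vectors, and let $M'$ be a standard Gaussian map from $b^\perp$ to $a^\perp$. Write $t_1',\dots,t_{d-1}'$ for the eigenvalues of $M'^TM'/d$. Then there is a constant $Z_0$ such that, for all $\Phi\ge0$,
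$$\mathbb E\sum_j\Phi(M,a_j,b_j)=Z_0\int w(t)\,\mathbb E\Big[\prod_i|t-t_i'|\;\Phi\big(\sqrt{dt}\,ab^T+M',a,b\big)\Big]\,\mathrm dt.\tag{4}$$

**Step 3: bounding the weight.** For $t\in[1,3]$ define
$$\varphi_t(s)=\log\max(|t-s|,d^{-4}),\qquad D(t)=\exp\Big(d\int\varphi_t\,\mathrm dF\Big).$$
On $[0,13]$, the function $\varphi_t$ has supremum norm and total variation $O(\log d)$. Integration by parts shows that, for a regular set $\{t_i'\}$,
$$\Big|\sum_i\varphi_t(t_i')-\log D(t)\Big|\le\Delta:=Cd^{\delta/4}\log d .$$
Since $d\le n^2$, we have $\Delta=o(\Lambda)$. Thus $\prod_i|t-t_i'|\le e^\Delta D(t)$ for regular sets. The product is also at least $e^{-\Delta}D(t)$ if no $t_i'$ lies within $d^{-4}$ of $t$.

Put $h=Z_0wD$. Because $F$ has bounded density, $\log h$ is $O(d\log d)$-Lipschitz on $[1,3]$. Fix $t_0\in\mathcal I$ and apply (4) to count the eigenvalues in $[t_0,t_0+d^{-2}]$. The left side is at most $d$. On that interval $h\ge h(t_0)/2$, and the points within $d^{-4}$ of some $t_i'$ have measure at most $2d^{-3}$. Regularity has probability at least $1/2$. Therefore
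$$h(t_0)\le8d^3e^\Delta .$$

Let $\mathcal S$ be the event in the lemma. Let $\Pr_t$ denote the experiment in which $M$ is replaced by $\sqrt{dt}\,ab^T+M'$ and the signal is built from this triple. Steps 1–3 give
$$\Pr(\mathcal S)\le o(1)+8d^3e^{2\Delta}\int_{\mathcal I}\Pr\nolimits_t(\mathcal S)\,\mathrm dt.\tag{5}$$

**Step 4: identifying the planted model.** Under $\Pr_t$, the matrix $G=A'^\ast a$ satisfies $P_UG=\sqrt{dt}\,Ub$, and $(I-P_U)G$ is standard Gaussian on its subspace. Given $(a,U,G)$, the operator $(I-aa^T)A'$ is a standard Gaussian map from $(Ub)^\perp$ to $a^\perp$.

By (3), the operator $B=(I-aa^T)\sqrt p\,\mathcal A$ then has independent $N(0,I-xx^T)$ rows in a basis of $a^\perp$. Any product with $\mathcal A$ or $\mathcal A^\ast$ can be computed from $a$, $G$, $A''^\ast a$ and one product with $B$ or $B^T$. The pair $(a,A''^\ast a)$ is independent of $(U,G,B)$. After conditioning on this pair and on the decoder's randomness, the decoder becomes a strategy.

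If $t$ is drawn from the density $f_\theta$ of $(1+\theta)\chi_d^2/d$, then $(U,G,B)$ has law $\mathsf P_\theta$. Moreover, $t\in\mathcal I$ implies $\|P_UG\|_F^2\ge d$. Hence
$$\int_{\mathcal I}f_\theta(t)\Pr\nolimits_t(\mathcal S)\,\mathrm dt\le\pi_T\qquad\text{for all }\theta\in\Theta .$$
By Stirling's formula, $f_\theta(t)\ge c\sqrt d$ when $|t-1-\theta|\le d^{-1/2}$. The interval $\Theta$ has length $\epsilon\sqrt{km}/(4\sqrt d)$, which exceeds $d^{-1/2}$ for large $n$. So $\int_\Theta f_\theta(t)\,\mathrm d\theta\ge c$ for every $t\in\mathcal I$.

Integrating over $\theta$ shows that the integral in (5) is at most $C\pi_T$. ∎

### A.3 Proof of Lemma 5

Let $\gamma_1,\dots,\gamma_k$ be the cosines of the principal angles between the ranges of $U$ and $U'$, with principal vectors $u_i,u_i'$. The planes spanned by the pairs $u_i,u_i'$ are mutually orthogonal. The expectation over $G$ therefore factors over these planes and over the $n$ columns.

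With $g,g'$ standard normal of correlation $\gamma=\gamma_i$, one factor is
$$\frac1{1+\theta}\,\mathbb E\exp\Big(\frac{\theta(g^2+g'^2)}{2(1+\theta)}+s\gamma gg'\Big).$$
The variables $(g\pm g')/\sqrt2$ are independent, with variances $1\pm\gamma$. Putting $j=s(1+\theta)$, the factor equals
$$\Big[\big(1-j\gamma^2-(\theta+j)\gamma\big)\big(1-j\gamma^2+(\theta+j)\gamma\big)\Big]^{-1/2}.$$
Both terms in the bracket are positive, because $\theta+4|s|<1$. Their product is at least
$$1-\gamma^2(\theta^2+12|s|)\ \ge\ 1-\rho_0\beta\gamma^2\ \ge\ (1-\gamma^2)^{\rho_0\beta},\qquad\rho_0=1-\epsilon/8 .$$
So the expectation over $G$ is at most $\prod_i(1-\gamma_i^2)^{-h}$, where $h=\rho_0m/2$.

The product $\prod_i(1-\gamma_i^2)$ has Wilks' distribution [23]. It is a product of independent $\mathrm{Beta}(a_i,k/2)$ variables with $a_i=(m-k-i+1)/2$, $1\le i\le k$. By (2) we may assume $k\le\epsilon m/32$, so that $a_i-h\ge\epsilon m/32\ge1$.

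The digamma function satisfies $\psi'(z)\le2/z$ for $z\ge1$. Hence
$$\log\mathbb E\,\mathrm{Beta}(a_i,k/2)^{-h}=\int_0^{k/2}\big[\psi(a_i+t)-\psi(a_i-h+t)\big]\,\mathrm dt\le\frac{kh}{a_i-h}\le\frac{16k}{\epsilon}.$$
Summing over $i$ proves the lemma. ∎

### A.4 Proof of Lemma 6

Put $\lambda=\epsilon\beta d/96$ and $\alpha=c_1\beta$. Since $p\le6d$, we can choose $c_1=c_1(\epsilon)$ so that
$$\alpha\le\tfrac14,\qquad \alpha\le\tfrac34\epsilon^2\beta,\qquad 372\,p\alpha\le\lambda/2 .\tag{6}$$

Fix a deterministic strategy. We may assume that its *column queries* $w\mapsto Bw$ use orthonormal vectors, and likewise its *row queries* $z\mapsto B^Tz$. Let $W_t$ and $Z_t$ be the orthogonal projectors onto the spans of the column and row queries among the first $t$. Append one column query so that $\widehat X$ lies in the range of $W_{T+1}$. Let $\mathcal F_t$ be generated by $G$ and the first $t$ answers.

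The new information in a column query at time $t$ is $\zeta_t=(I-Z_{t-1})Bw_t$. In a row query it is $\eta_t=(I-W_{t-1})B^Tz_t$. For a candidate $U$, with its vector $x=x(U,G)$, define
$$a_t=\|W_tx\|_2^2,\qquad R_t=\sum_{\text{column steps }j\le t}\langle w_j,x\rangle\,\zeta_j,\qquad r_t=(I-Z_t)R_t .$$
Note that $r_t=(I-Z_t)BW_tx$. By (6), the event defining $\pi_T$ implies $a_{T+1}>\alpha$.

Each query is determined by the past. Conditioning on the past is therefore the same as conditioning on fixed linear observations of $B$. Under $\mathsf Q$, each $\zeta_t$ or $\eta_t$ is conditionally standard Gaussian on its subspace.

Under $\mathsf P_\theta$ given $U$, write
$$v=1-a_{t-1},\qquad \bar x=(I-W_{t-1})x,\qquad b_t=\langle w_t,x\rangle,\qquad s_t=\langle z_t,r_{t-1}\rangle .$$
Gaussian conditioning with covariance $I-xx^T$ gives
$$\zeta_t\sim N\Big(-\frac{b_t}{v}r_{t-1},\ \Big(1-\frac{b_t^2}{v}\Big)I\Big),\qquad \eta_t\sim N\Big(-\frac{s_t}{v}\bar x,\ I-\frac{\bar x\bar x^T}{v}\Big),\tag{7}$$
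again on the respective subspaces.

Let $L_t(U)$ be the likelihood ratio of the first $t$ answers given $G$. Define the $\mathcal F_t$-measurable event
$$\mathcal G_t(U)=\big\{\|P_UG\|_F^2\ge d,\ \ a_t\le\alpha,\ \ \|R_j\|_2^2\le5p\alpha\text{ for all }j\le t\big\}.$$

**Lemma 7** [Size of $R_t$]. *Under $\mathsf P_\theta$, the probability that $a_t\le\alpha$ and $\|R_t\|_2^2>5p\alpha$ for some $t$ is at most $e^{-p/2}$.*

*Proof.* Row steps change neither $a_t$ nor $R_t$. In a column step, (7) gives $R_t=R'+\sigma\xi$, where $\xi$ is standard Gaussian on a subspace, $\sigma^2\le b_t^2$, and $R'=R_{t-1}-(b_t^2/v)r_{t-1}$. Since $r_{t-1}$ is an orthogonal projection of $R_{t-1}$ and $b_t^2\le v$, we have $\|R'\|_2\le\|R_{t-1}\|_2$.

Put $K_t=2\alpha+a_t$, so that $K_t-\sigma^2\ge K_{t-1}$. A Gaussian integral gives
$$\mathbb E\big[e^{\|R_t\|_2^2/(2K_t)}\mid\mathcal F_{t-1},U\big]\le(K_t/K_{t-1})^{p/2}\,e^{\|R_{t-1}\|_2^2/(2K_{t-1})}.$$
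Hence $(2\alpha/K_t)^{p/2}e^{\|R_t\|_2^2/(2K_t)}$ is a supermartingale starting at $1$. On the stated event it exceeds $(2/3)^{p/2}e^{5p/6}\ge e^{p/2}$. The maximal inequality finishes the proof. ∎

**Lemma 8** [Two likelihoods]. *Fix $U,U'$ and $G$, and put $q=\langle x,x'\rangle$. For $t\le T$,*
$$\mathbb E_{\mathsf Q}\big[L_t(U)L_t(U')\,\mathbf 1_{\mathcal G_t(U)\cap\mathcal G_t(U')}\mid G\big]\le\tau^{-T}\exp\big(p\alpha(20|q|+44\alpha)\big).$$

*Proof.* Let $m_j$ be the conditional expectation, given $\mathcal F_{j-1}$, of the product of the two one-step likelihood ratios at time $j$. Then $L_t(U)L_t(U')/\prod_{j\le t}m_j$ is a nonnegative martingale of mean one. It suffices to bound $\prod_{j\le t}m_j$ on the two good events. There we have $v,v'\ge1/2$, where primes refer to $U'$.

*Column steps.* Apply Lemma 3 to each coordinate of $\zeta_j$, with $u=b_j/\sqrt v$ and with $s$ the corresponding coordinate of $r_{j-1}/\sqrt v$. Then $|\varrho|\le2|b_jb_j'|\le1/2$, and
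$$\log m_j\le p\varrho^2+|\varrho|\big(\|r_{j-1}\|_2^2+\|r'_{j-1}\|_2^2\big)\le4p(b_jb_j')^2+20p\alpha|b_jb_j'| .$$
By Cauchy–Schwarz, $\sum_j|b_jb_j'|\le\alpha$. The column steps therefore contribute at most $24p\alpha^2$ to $\sum_j\log m_j$.

*Row steps.* Apply Lemma 3 with $u=\bar x/\sqrt v$ and $s=s_j/\sqrt v$. Now $|\varrho|\le2(|q|+\alpha)$ and $1-\varrho^2\ge1-\|u\|_2^2=\tau^2/v\ge\tau^2$. Hence
$$\log m_j\le\log(1/\tau)+2(|q|+\alpha)(s_j^2+s_j'^2).$$
Every $\zeta_i$ with $i>j$ is orthogonal to $z_j$, so $s_j=\langle z_j,R_t\rangle$. Bessel's inequality gives $\sum_js_j^2\le5p\alpha$, and likewise for $s_j'$. The row steps therefore contribute at most $T\log(1/\tau)+20p\alpha(|q|+\alpha)$. ∎

We now bound the probability that the overlap first exceeds $\alpha$ at time $t+1$. Define an $\mathcal F_t$-measurable measure on $\mathrm{St}$ by
$$\mathsf M(\mathrm dU)=\ell_U\,L_t(U)\,\mathbf 1_{\mathcal G_t(U)}\,\mathrm dU .$$
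The projector $W_{t+1}$ is $\mathcal F_t$-measurable, so
$$\mathsf P_\theta\big(\mathcal G_t(U),\ a_{t+1}>\alpha\big)=\mathbb E_{\mathsf Q}\,\mathsf M\{a_{t+1}>\alpha\}.$$

Take a $1/2$-net of the unit sphere in the range of $W_{t+1}$, with at most $5^{T+1}$ points. If $a_{t+1}>\alpha$, then $U$ lies in the set $S_w=\{\langle w,x\rangle\ge\sqrt\alpha/2\}$ for some $w$ in the net. For each such set,
$$\frac\alpha4\,\mathsf M(S_w)^2\le\Big\|\int_{S_w}x\,\mathrm d\mathsf M\Big\|_2^2=\iint_{S_w\times S_w}q\,\mathrm d\mathsf M\,\mathrm d\mathsf M\le\frac\alpha8\,\mathsf M(S_w)^2+(\mathsf M\otimes\mathsf M)\{q\ge\alpha/8\}.$$
Summing over the net and applying Jensen's inequality gives
$$\mathsf P_\theta\big(\mathcal G_t(U),\ a_{t+1}>\alpha\big)\le5^{T+1}\sqrt{8/\alpha}\;\Big(\mathbb E_{\mathsf Q}(\mathsf M\otimes\mathsf M)\{q\ge\alpha/8\}\Big)^{1/2}.\tag{8}$$

When $q\ge\alpha/8$, (6) shows that the exponent in Lemma 8 is at most
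$$372\,p\alpha q\le\lambda q/2\le\lambda q-\lambda\alpha/16 .$$
On the good events we also have $q\le\langle P_UG,P_{U'}G\rangle/d$. Lemma 8, followed by Lemma 5 with $s=\lambda/d$, therefore yields
$$\mathbb E_{\mathsf Q}(\mathsf M\otimes\mathsf M)\{q\ge\alpha/8\}\le\tau^{-T}\exp\Big(\frac{16k^2}{\epsilon}-\frac{\lambda\alpha}{16}\Big).$$

Sum (8) over $0\le t\le T$ and add the bound of Lemma 7:
$$\pi_T\le e^{-p/2}+(T+1)\,5^{T+1}\sqrt{8/\alpha}\;\tau^{-T/2}\exp\Big(\frac{8k^2}{\epsilon}-\frac{\lambda\alpha}{32}\Big).$$
Here $\lambda\alpha=\epsilon c_1\Lambda/96$. By hypothesis, $k^2\le c_0\Lambda$ and $T\log(1/\tau)\le c_0\Lambda$. Also $\log(1/\alpha)=O(\log n)=o(\Lambda)$ and $p\ge\Lambda$. For sufficiently small $c_0$, the right side is at most $e^{-c\Lambda}$. ∎

### A.5 Proof of Theorem 1

By construction, $A'X^\ast=\sqrt p\,a$. Equation (3) then gives $y-\mathcal AX^\ast=-\tau A''X^\ast/\sqrt p$. The operator $A''$ is independent of $X^\ast$, so this vector has norm at most $2\tau\|X^\ast\|_F$ with probability at least $1-e^{-p/2}$.

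By Lemmas 4 and 6, the correlation bound fails with probability at most $o(1)+e^{o(\Lambda)-c\Lambda}=o(1)$. The last claim of the theorem follows by projecting $X^\ast$ onto the line through $\widehat X$. ∎

### A.6 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* By Lemma 1, with probability $1-o(1)$ we have $\|\mathcal AH\|_2\le4\|H\|_F$ for all $H$ of rank at most $4k$.

The unit-norm matrices of rank at most $2k$ have an $\eta$-net of size at most $(9/\eta)^{2k(m+n+1)}$ [4, Lemma 3.1]. For a fixed unit-norm $H$,
$$\Pr(\|\mathcal AH\|_2\le5\eta)\le(5\sqrt e\,\eta)^p .$$
For small $\eta=\eta(\epsilon)$, a union bound gives $\|\mathcal AH\|_2>5\eta$ on the whole net. Hence $\|\mathcal AH\|_2\ge\eta\|H\|_F$ for all $H$ of rank at most $2k$. A minimizer has residual at most $\|e\|_2$, so its error is at most $2\|e\|_2/\eta$. ∎

*Proof of Theorem 2.* Put $\eta=\epsilon/20$. Apply Lemma 1 with $R=(2+\eta)\sqrt k$ and $u=\eta\sqrt p$. With probability $1-o(1)$,
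$$\eta\|H\|_F\le\|\mathcal AH\|_2\le2\|H\|_F\quad\text{whenever }\|H\|_\ast\le(2+\eta)\sqrt k\,\|H\|_F .\tag{9}$$
Splitting an arbitrary $H$ into successive rank-$k$ blocks also gives $\|\mathcal AH\|_2\le2(\|H\|_F+\|H\|_\ast/\sqrt k)$.

Define
$$\Phi(X)=\|y-\mathcal AX\|_2+\lambda\|X\|_\ast,\qquad \lambda=\frac{\eta}{4\sqrt k},$$
and write $H=X-X^\ast$. Mirsky's inequality $\sum_i|\sigma_i(X^\ast)-\sigma_i(H)|\le\|X\|_\ast$ implies
$$\|X\|_\ast-\|X^\ast\|_\ast\ge\|H\|_\ast-2\sqrt k\,\|H\|_F .$$
Treating $H$ inside and outside the cone in (9) separately, we obtain
$$\Phi(X)-\Phi(X^\ast)\ge\tfrac14\eta^2\|X-X^\ast\|_F-2\|e\|_2 .\tag{10}$$

Suppose that $X_0$ has rank at most $k$, that $\|X_0-X^\ast\|_F\le r$, and that $\|e\|_2\le r$. The convex set
$$\mathcal K=\{X:\ \|X-X_0\|_F\le r,\ \|X-X_0\|_\ast\le\sqrt{2k}\,r\}$$
contains $X^\ast$, and $\|y-\mathcal AX\|_2\le8r$ on $\mathcal K$. Starting from $w_1=0$, repeat $J$ times:
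$$X_j\in\arg\min_{X\in\mathcal K}\ \lambda\|X\|_\ast-\langle\mathcal A^\ast w_j,X\rangle,\qquad w_{j+1}=\mathrm{Proj}_{\|w\|_2\le1}\Big(w_j+\frac{y-\mathcal AX_j}{8r\sqrt J}\Big).$$
Each repetition uses two products and one convex program.

Let $\bar X$ be the average of $X_1,\dots,X_J$. The regret bound for online gradient ascent [24] and the choice of $X_j$ give
$$\Phi(\bar X)\le\frac1J\sum_j\big(\langle w_j,y-\mathcal AX_j\rangle+\lambda\|X_j\|_\ast\big)+\frac{8r}{\sqrt J}\le\Phi(X^\ast)+\frac{8r}{\sqrt J}.$$
Solving the convex programs only to accuracy $r/\sqrt J$ changes the constant $8$ to $9$. Truncating $\bar X$ to rank $k$ at most doubles its error. By (10), a constant $J$ therefore halves $r$, as long as $r\ge C\|e\|_2$.

Start from $X_0=0$ and $r=2\|y\|_2/\eta$. This is valid if $\|e\|_2\le\|y\|_2$; otherwise $X_0$ already satisfies (1). Run $C\log(1/\tau)$ halving rounds. One of the resulting rank-$k$ matrices satisfies (1). By (9), so does the one with the smallest residual, with a larger constant. ∎

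### A.7 Proof of Theorem 3

For small $\beta$, Lemma 1 shows that with probability $1-o(1)$,
$$\tfrac{\epsilon}{10}\|H\|_F\le\|\mathcal AH\|_2\le2\|H\|_F\quad\text{for all }H\text{ of rank at most }k.\tag{11}$$
Let $\Pi_U$ project onto the orthogonal complement of the range of $\mathcal A_U$. Define the linear maps
$$\mathcal L_U=U\mathcal A_U^{+}+\mu\mathcal A^\ast\Pi_U,\qquad \mathcal E_U=\mathcal L_U\mathcal A-I .$$
The map $\mathcal E_U$ vanishes on matrices $H=P_UH$. Hence, with $U=U_i$,
$$V(i)=\mathcal L_Uy=X^\ast+\mathcal E_U\big((I-P_U)X^\ast\big)+\mathcal L_Ue .\tag{12}$$

Let $\mathcal N$ be the space of matrices whose rows lie in the row space of $X^\ast$. It has dimension at most $mk$, and it contains $(I-P_U)X^\ast$ for every $U$. Put $\sigma=(p-d)^{-1/2}$ and $\omega=\sigma\sqrt d\le\epsilon^{-1/2}$.

**Lemma 9** [The proxy error is isotropic]. *Fix $\eta>0$. If $\beta$ is sufficiently small in terms of $\epsilon$ and $\eta$, then with probability $1-o(1)$ the following hold for all $U,U'\in\mathrm{St}$ and all $N,N'$ in the unit ball of $\mathcal N$:*
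$$|\langle N',\mathcal E_UN\rangle|\le\eta,\qquad \Big|\|U'^T\mathcal E_UN\|_F-\omega\|(I-P_U)N\|_F\Big|\le\eta .$$

*Proof.* First fix $U,U',N,N'$. By linearity we may assume $P_UN=0$ and $\|N\|_F=1$. Then $g=\mathcal AN$, the matrix $\mathcal A_U$, and the restriction of $\mathcal A$ to the remaining directions are independent.

The matrix $E_1=U\mathcal A_U^+g$ has a uniformly random direction in its $d$-dimensional space. This direction is independent of $\|E_1\|_F$, $g$ and $\Pi_U$. The norm $\|E_1\|_F$ is distributed as $\chi_d/\chi_{p-d+1}$, and $p\|\Pi_Ug\|_2^2\sim\chi^2_{p-d}$. We can therefore construct a standard Gaussian $m\times n$ matrix $Z$ such that $P_UZ$ is a positive multiple of $E_1$ and
$$\mathcal E_UN=E_1+s\,(I-P_U)Z+\big(\mu\|\Pi_Ug\|_2^2-1-s\langle Z,N\rangle\big)N,\qquad s=\frac{\mu\|\Pi_Ug\|_2}{\sqrt p}.$$

Fix $\eta'>0$ and any $U''\in\mathrm{St}$. Since $p-d\ge\epsilon p/2$, Gaussian concentration shows that the following hold except with probability $e^{-c'p}$, where $c'=c'(\epsilon,\eta')$:

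- $\|E_1\|_F$, $\sigma\|P_UZ\|_F$ and $\sigma\|U''^TZ\|_F$ are within $\eta'$ of $\omega$;
- $\mu\|\Pi_Ug\|_2^2$ and $s/\sigma$ are within $\eta'$ of $1$;
- $\sigma|\langle Z,N\rangle|$ and $\sigma|\langle Z,N'\rangle|$ are at most $\eta'$.

These give $\|U''^T(\mathcal E_UN-\sigma Z)\|_F\le C\eta'$. Take $U''=U'$, and then take a $U''$ whose range contains the columns of $N'$. This proves both inequalities at the fixed point, with $C\eta'$ in place of $\eta$.

It remains to make the bounds uniform. Under (11), the map $U\mapsto\mathcal A_U$ is $2$-Lipschitz in operator norm, and all singular values of $\mathcal A_U$ lie in $[\epsilon/10,2]$. Thus $\mathcal A_U^+$ and $\Pi_U$ are bounded and $C$-Lipschitz. The same is true of
$$U'^T\mathcal L_U=U'^TU\mathcal A_U^++\mu\mathcal A_{U'}^T\Pi_U\tag{13}$$
and of
$$\langle N',\mathcal E_UN\rangle=\langle N',U\mathcal A_U^+\mathcal AN\rangle+\mu\langle\mathcal AN',\Pi_U\mathcal AN\rangle-\langle N',N\rangle .$$
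An $\eta'$-net for the four variables, in operator norm for $U$ and $U'$, has at most $(C/\eta')^{4mk}$ points. Since $mk\le\beta p$, a union bound succeeds for small $\beta$. ∎

Apply Lemma 9 with a small $\eta=\eta(\epsilon)$. Write $E=V(i)-X^\ast$, $\nu=\nu_i$ and $\nu'=\nu_{i+1}$. Let $P'=P_{U_{i+1}}$, and let $P^\ast$ be a rank-$k$ projector with $P^\ast X^\ast=X^\ast$. Step 3 ensures $\|P'V(i)\|_F\ge\|P^\ast V(i)\|_F$. Expanding this inequality gives
$$\nu'^2\le2\big|\langle(I-P')X^\ast,E\rangle\big|+\|P'E\|_F^2-\|P^\ast E\|_F^2 .$$

Put $\xi=\eta\nu+C\|e\|_2$. By (12), (13) and Lemma 9, the inner product is at most $\nu'\xi$ in absolute value. Both $\|P'E\|_F$ and $\|P^\ast E\|_F$ are within $\xi$ of $\omega\nu$. Therefore
$$\nu'^2\le2\nu'\xi+4\xi(\omega\nu+\xi),$$
which implies $\nu'\le\nu/4+C\xi$. For small $\eta$ this is the claimed recursion. The bound on $\|X(i)-X^\ast\|_F$ follows from $\|\mathcal A_U^+\|\le10/\epsilon$ and (11).

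Finally, suppose Step 1 is solved with an error $H=P_{U_i}H$. This adds $(I-\mu\mathcal A^\ast\mathcal A)H$ to $E$. By (11), every rank-$k$ projection of that term has norm at most $C\|H\|_F$, so it only adds $C\|H\|_F$ to $\xi$. ∎

### A.8 Proof of Proposition 2

Given $G$ and $U$, let $L_x$ be the likelihood ratio of the whole matrix $B$. Let $L_x^{\le D}$ be its projection onto polynomials of degree at most $D$. By Lemma 3,
$$\mathbb E_{\mathsf Q}[L_xL_{x'}\mid G]=(1-q^2)^{-(p-1)/2},\qquad q=\langle x,x'\rangle .$$
The degree-$j$ Hermite component of $L_x$ is homogeneous of degree $j$ in $x$. As in [16], it follows for $D\le p$ that
$$\mathbb E_{\mathsf Q}\big[L_x^{\le D}L_{x'}^{\le D}\mid G\big]=\sum_{j\le D/2}\binom{\frac{p-1}2+j-1}{j}q^{2j}\le\sum_{j\le D/2}\frac{(pq^2)^j}{j!}\le\cosh\big(\sqrt{pD}\,q\big).$$
The last step uses $(2j)!/j!\le D^j$.

When $\|P_UG\|_F^2$ and $\|P_{U'}G\|_F^2$ are both at least $d$, we have $|q|\le|\langle P_UG,P_{U'}G\rangle|/d$. For small $c_0$ we also have $\sqrt{pD}/d\le\epsilon\beta/96$. By Lemma 5, the function
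$$\mathbb E_U\big[\ell_U\,\mathbf 1\{\|P_UG\|_F^2\ge d\}\,L_x^{\le D}\big]$$
has squared $L^2(\mathsf Q)$ norm at most $e^{16k^2/\epsilon}$. Its inner product with $f$ is the expectation in the proposition, and Cauchy–Schwarz completes the proof. ∎
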